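# Sharp Limits of Class Weighting in Interaction Screening via Kendall's Rank Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Class-to-Class Kendall Interaction Filter (CCKIF) ranks pairs of predictors by a weighted sum of absolute differences between their Kendall correlations in $K$ classes. Tanaka and Matsui (2024) left open how much better weights can improve it. We answer this question for the worst-case sample size needed for sure screening. Our asymptotic setting has weak, sparse signals, with $K$ small and the class sizes large relative to $\log p$, where $p$ is the number of predictors. Unimportant pairs are assumed to have asymptotic variances no larger than under independence, as holds for Gaussian copulas.

For all class proportions, every weighting needs at least $(K+1)/3$ times the minimax sample size, and explicit weights need at most $K-1$ times that size. Both constants are sharp. For $K\ge3$, the factor for the arithmetic and harmonic means is unbounded over class proportions. The lower bound persists when the weights depend on the marginal samples of the predictors. Taking the maximum of polynomially many weighted scores can reduce the factor to order $\sqrt K$, but no further.

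*Key Words and Phrases:* Screening, Interaction, Imbalanced classification, Lower bound, Optimal weights.

## 1. Introduction

When predictors far outnumber observations, an analysis often begins by discarding most of them with an inexpensive score. Fan and Lv (2008) formalized the goal as the sure screening property: all important variables should survive with probability tending to one. Li et al. (2012) obtained a robust version using Kendall's rank correlation. Hao and Zhang (2014) screened interactions in regression, and Fan et al. (2015) did so in binary classification.

For several classes, the Kendall Interaction Filter (KIF) of Anzarmou et al. (2023) compares each in-class Kendall correlation with the pooled one. Tanaka and Matsui (2024) observed that it can overlook minor classes. Their CCKIF compares the classes two at a time and weights each comparison by a mean of the two class proportions. Their sufficient conditions for sure screening do not distinguish between the arithmetic, geometric and harmonic means, and their experiments use the first. They close by suggesting that optimal weights, or weights informed by quantities such as predictor variances, may improve the method.

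Optimality is known in neighboring problems. Zhou et al. (2019) constructed a rate-optimal test for the equality of two Kendall correlation matrices. Moryoussef and Kipnis (2026) found the phase transition for classification after screening mean differences among balanced Gaussian classes. With equal weights, the CCKIF score is a multiple of Gini's mean difference, whose comparison with the standard deviation is classical (Glasser, 1962). Cerone and Dragomir (2007) bounded a weighted version. To our knowledge, no earlier result bounds what can be gained by optimizing the weights.

In this study, we show that under the conditions of Section 3.1 each weighting multiplies the minimax sample size by an explicit loss factor. Our main result is that the smallest factor always lies between $(K+1)/3$ and $K-1$. We also find optimal weights for three classes, compare the three means, and prove lower bounds for two kinds of data-driven weights.

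Section 2 defines the weighted methods, and Section 3 states the results. Section 4 evaluates them for three classes, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Weighted CCKIF methods

We condition on the labels. There are $K\ge2$ independent classes, and class $k$ contains $n_k$ i.i.d. copies of $(X_1,\dots,X_p)$ with continuous marginals. Put $n=\sum_k n_k$ and $\pi_k=n_k/n$.

For a pair $\alpha=(j,l)$ with $j<l$, and two independent observations $X,\tilde X$ from class $k$, let $\psi=\operatorname{sgn}\{(X_j-\tilde X_j)(X_l-\tilde X_l)\}$ and
$$
\tau_k^\alpha=\mathbb E\psi,\qquad \sigma_k^2(\alpha)=4\operatorname{Var}\{\mathbb E(\psi\mid X)\}.
$$
The empirical Kendall correlation $\hat\tau_k^\alpha$ is the U-statistic with kernel $\psi$, and $\sigma_k^2(\alpha)\le4$ is the asymptotic variance of $\sqrt{n_k}\hat\tau_k^\alpha$. We collect these correlations in vectors $\tau^\alpha,\hat\tau^\alpha\in\mathbb R^K$.

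A *weighting* is an array $a_{km}=a_{mk}\ge0$, $k\ne m$, that is not identically zero. It defines
$$
N_a(x)=\sum_{k<m}a_{km}|x_k-x_m| .
$$
Up to a constant, the CCKIF score is $N_a(\hat\tau^\alpha)$ with one of the following weightings.

- Arithmetic: $a_{km}=(\pi_k+\pi_m)/2$.
- Geometric: $a_{km}=\sqrt{\pi_k\pi_m}$.
- Harmonic: $a_{km}=2\pi_k\pi_m/(\pi_k+\pi_m)$.

More generally, a *score* is a nonzero seminorm $N$ on $\mathbb R^K$ that vanishes on constant vectors. Among the $M=p(p-1)/2$ pairs, $\hat S(N)$ keeps the $D$ with the largest $N(\hat\tau^\alpha)$, with ties broken arbitrarily. A common choice is $D=[n/\log n]$.

We measure signal strength by the between-class standard deviation, defined by
$$
\|x\|_\pi^2=\sum_k\pi_k(x_k-\bar x)^2=\sum_{k<m}\pi_k\pi_m(x_k-x_m)^2,\qquad \bar x=\sum_k\pi_kx_k .
$$

## 3. Main results

### 3.1. Loss factor of a score

Define
$$
R(N)=\max_{\|x\|_\pi=1}N(x),\qquad r(N)=\min_{\|x\|_\pi=1}N(x),\qquad \Lambda(N)=\frac{R(N)^2}{r(N)^2}\in[1,\infty].
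$$
We call $\Lambda(N)$ the *loss factor*. The maximum governs the noise in the score, and the minimum governs its response to the least favorable signal. When $N=N_a$, we write $R(a)$, $r(a)$, $\Lambda(a)$ and $\hat S(a)$.

Let $S=\{\alpha:\tau^\alpha\text{ is not constant}\}$ be the active set. For $\delta>0$, let $\mathcal P$ consist of all distributions for which

- $|S|\le s$;
- $\|\tau^\alpha\|_\pi\ge\delta$ for $\alpha\in S$;
- $\sigma_k^2(\alpha)\le4/9$ for all $k$ and all $\alpha\notin S$.

The last requirement holds with equality under independence, and it holds for every Gaussian copula (Esscher, 1924). Put
$$
L=\log(M/D),\qquad n_0=\frac{8L}{9\delta^2},\qquad \Phi(\hat S)=\inf_{\mathbb P\in\mathcal P}\mathbb P(S\subseteq\hat S).
$$
All quantities may vary with $n$. We use the following conditions.

(A1) $L\to\infty$ and $L=o(\min_kn_k)$.

(A2) $1\le s\le D$ and $K+\log s=o(L)$.

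(A3) $\delta^2=o(\min_k\pi_k)$.

These conditions allow the ratios of the class sizes to diverge.

**Theorem 1 (Sure screening threshold).** *Assume (A1)–(A3).*

*i. For any sequence of nonrandom scores $N$,*
$$
\Phi(\hat S(N))\to\begin{cases}1&\text{if }\liminf n/\{\Lambda(N)n_0\}>1,\\ 0&\text{if }\limsup n/\{\Lambda(N)n_0\}<1.\end{cases}
$$

*ii. If $\limsup n/n_0<1$, then $\Phi(\hat S)\to0$ for every procedure with $|\hat S|\le D$.*

The quadratic score $\|\cdot\|_\pi$ has $\Lambda=1$. Hence $n_0$ is the minimax sample size, and a score $N$ needs asymptotically $\Lambda(N)$ times as many observations. The proof of (ii) applies separately to each centered vector of Kendall correlations, so $\|\cdot\|_\pi$ measures the intrinsic difficulty of a signal. Theorem 1 is a moderate deviation calculation in the spirit of Bahadur (1971). Its role here is to reduce the choice of weights to an extremal problem.

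### 3.2. Theoretical limits of weighting

Let $\Lambda^*(\pi)=\inf_a\Lambda(a)$ and $\nu_k=\sqrt{\pi_k(1-\pi_k)}$. Theorems 2, 3 and 5(i) concern arbitrary positive probability vectors $\pi$ and do not need (A1)–(A3).

**Theorem 2 (Optimal weights).**

*i. For every $\pi$ and every weighting $a$,*
$$
\Lambda(a)\ge\frac{K+1}{3}.
$$
*For $K\ge3$, equality holds if and only if all proportions are equal and all weights are equal.*

*ii. For every $\pi$, the weighting*
$$
a^\circ_{km}=\sqrt{\pi_k\pi_m(\pi_k+\pi_m)}
$$
*satisfies $\Lambda(a^\circ)\le K-1$. Moreover, $\sup_\pi\Lambda^*(\pi)=K-1$.*

*iii. If $K\to\infty$ and $\log(\max_k\pi_k/\min_k\pi_k)=o(K)$, then $\Lambda^*(\pi)/K\to1/3$.*

*iv. For $K=3$, the weights $a^*_{km}=(\nu_k+\nu_m-\nu_i)/2$, where $\{i,k,m\}=\{1,2,3\}$, are optimal, and*
$$
\Lambda^*(\pi)=\frac{2}{1+\min_{k<m}\pi_k\pi_m/(\nu_k\nu_m)}.
$$

Thus $a^\circ$ is always within a factor of three of the best weighting. It is obtained by applying the normalization of Lewis (1978) to pairwise differences.

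Part (i) also has a geometric form. The function $N_a$ is the support function of a weighted graphical zonotope, and our proof works for every Euclidean norm on $\mathbb R^K$ modulo constants. Among zonotopes of connected weighted graphs on $K$ vertices, the Banach–Mazur distance to the ball is therefore minimized only by equal weights, that is, by the regular permutohedron. The minimum is $\sqrt{(K+1)/3}$. For $K\le4$, this lower bound also follows from the known optimal lattice packing-covering constants. That route already fails for $K=5$ (see Schürmann and Vallentin, 2006, Table 3).

**Theorem 3 (The three means).** *Fix $K\ge3$. The geometric weighting satisfies $\sup_\pi\Lambda(a)=2K-3$. If one class has proportion $\varepsilon$ and the other proportions are equal, then the arithmetic and harmonic weightings both satisfy $\Lambda(a)\ge c_K/\varepsilon$ for all small $\varepsilon$, where $c_K>0$.*

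We next let the weights depend on the data. Let $\mathcal M$ be the collection of the sorted values of each predictor within each class. It determines all marginal sample means, variances and quantiles.

**Theorem 4 (Weights based on marginal samples).** *Assume (A1)–(A3). Let $\hat S$ keep the $D$ pairs with the largest $N_{a(\alpha,\mathcal M)}(\hat\tau^\alpha)$, where the weighting $a(\alpha,\mathcal M)$ is any measurable function of the pair and of $\mathcal M$. If $n\le c\,n_0(K+1)/3$ for a constant $c\in(0,1)$, then*
$$
\limsup\Phi(\hat S)\le c .
$$

Another option is to prepare several weightings and then combine them or choose among them.

**Theorem 5 (Several weightings).** *Let $h\in\{1,\dots,K\}$ and $J=[(15K/h)^h]$.*

*i. For every $\pi$, the infimum over $J$ weightings satisfies*
$$
\frac1{227}\sqrt{K/h}\ \le\ \inf\Lambda\Big(\max_{i\le J}N_{a^{(i)}}\Big)\ \le\ 12\sqrt{K/h}.
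$$

*ii. Assume (A1)–(A3) and $\limsup n/(n_0\sqrt{K/h})<1/227$. Then any $J$ nonrandom weightings satisfy $\Phi\big(\bigcup_i\hat S(a^{(i)})\big)\to0$.*

Part (ii) covers every data-driven choice of one of the $J$ weightings, including cross-validation. By (i), $15K$ weightings achieve a loss of order $\sqrt K$, and no polynomial number achieves a smaller order. A bounded loss requires exponentially many.

## 4. Numerical Results

Table 1 evaluates the formulas of Lemma 1 in the Appendix, so it involves no simulation. The first three rows use the class proportions of the first simulation of Tanaka and Matsui (2024).

**Table 1:** Loss factors for $K=3$. The quadratic score has loss factor 1.

| Class proportions | Arithmetic | Geometric | Harmonic | $a^\circ$ | Optimal $a^*$ |
|---|---|---|---|---|---|
| 0.4, 0.3, 0.3 | 1.40 | 1.40 | 1.41 | 1.40 | 1.40 |
| 0.5, 0.3, 0.2 | 1.60 | 1.53 | 1.54 | 1.56 | 1.51 |
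| 0.6, 0.3, 0.1 | 2.21 | 1.76 | 1.85 | 1.75 | 1.64 |
| 0.495, 0.495, 0.01 | 11.97 | 2.34 | 7.38 | 1.97 | 1.82 |

In the third row, optimal weights reduce the asymptotic worst-case sample size by about 26% relative to the arithmetic mean. They still need 64% more observations than the quadratic score. In the last row, reweighting gains a factor of more than six.

## 5. Discussion

For $K\ge3$, the gain from replacing the arithmetic mean can be arbitrarily large, and either $a^\circ$ or the geometric mean secures it up to an absolute constant. The remaining loss of order $K$ comes from summing absolute differences. Squaring the differences and using the weights $\pi_k\pi_m$ removes it at no extra computational cost.

These conclusions concern worst-case, first-order asymptotics, and a weighting can do better on particular signals. We do not treat $K$ comparable to $L$ or larger, nor minor classes of size $O(L)$. The variance restriction is used only for sufficiency, since all our lower bounds pass to any larger model. For $K\ge4$, we have no closed form for $\Lambda^*(\pi)$ in general, although Lemma 1 expresses it as a finite convex program.

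## Appendix: Proofs

Write $\mathbf 1_A$ for the indicator vector of a set of classes, and $\mathbf 1_k=\mathbf 1_{\{k\}}$, so that $\|\mathbf 1_k\|_\pi=\nu_k$. For a weighting $a$ and a permutation $\omega$ of the classes, put
$$
d_k=N_a(\mathbf 1_k)=\sum_{m\ne k}a_{km},\qquad v_k(\omega)=\sum_{m\ne k}a_{km}\operatorname{sgn}(\omega_k-\omega_m).
$$

**Lemma 1.** *With $A$ ranging over nonempty proper sets of classes,*
$$
R(a)^2=\max_\omega\sum_k\frac{v_k(\omega)^2}{\pi_k},\qquad r(a)=\min_A\frac{N_a(\mathbf 1_A)}{\|\mathbf 1_A\|_\pi}. \tag{1}
$$
*Moreover,*
$$
\sum_k\frac{d_k^2}{\pi_k}\le\frac{3(K-1)}{K+1}R(a)^2. \tag{2}
$$

### Proof of Lemma 1

If $\sum_kv_k=0$, the Cauchy–Schwarz inequality gives
$$
\max_{\|x\|_\pi=1}\langle v,x\rangle=\Big(\sum_kv_k^2/\pi_k\Big)^{1/2}, \tag{3}
$$
attained at $x_k\propto v_k/\pi_k$. Since $N_a(x)=\max_\omega\langle v(\omega),x\rangle$ and $\sum_kv_k(\omega)=0$, the formula for $R(a)$ follows.

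Let $r'$ be the minimum in (1), so that $r(a)\le r'$. Put $A_y=\{k:x_k>y\}$. Integrating over $y\in[\min_kx_k,\max_kx_k]$ gives
$$
N_a(x)=\int N_a(\mathbf 1_{A_y})\,dy\ge r'\int\|\mathbf 1_{A_y}\|_\pi\,dy\ge r'\|x\|_\pi .
$$
Hence $r(a)=r'$.

For a uniformly random $\omega$ and distinct $k,m,i$, the product $\operatorname{sgn}(\omega_k-\omega_m)\operatorname{sgn}(\omega_k-\omega_i)$ has mean $1/3$. Therefore
$$
\mathbb Ev_k(\omega)^2=\frac13d_k^2+\frac23\sum_{m\ne k}a_{km}^2\ge\frac{K+1}{3(K-1)}d_k^2 .
$$
Dividing by $\pi_k$ and summing proves (2). □

From now on, put $t=\sqrt{8L/(9n)}$, so that $\delta^2=t^2n/n_0$.

**Lemma 2.** *Assume (A1) and (A2), and fix $u>0$ and $\sigma>0$. The following bounds hold uniformly over pairs, distributions and scores.*

*(a) If $\sigma_k^2(\alpha)\le\sigma^2$ for all $k$, then*
$$
\mathbb P(\|\hat\tau^\alpha-\tau^\alpha\|_\pi\ge ut)\le\exp\{-4u^2L/(9\sigma^2)+o(L)\}.
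$$

*(b) If the two variables of $\alpha$ are independent in each class, then*
$$
\mathbb P\{N(\hat\tau^\alpha)\ge uR(N)t\}\ge\exp\{-u^2L-o(L)\}.
$$

### Proof of Lemma 2

(a) A centered variable $V$ with $|V|\le4$ satisfies
$$
\log\mathbb Ee^{\lambda V}\le\tfrac12\lambda^2e^{4|\lambda|}\mathbb EV^2. \tag{4}
$$
The Hoeffding decomposition gives $\hat\tau_k^\alpha-\tau_k^\alpha=H+W$. Here $H$ is the mean of $n_k$ such variables, independent and with variance at most $\sigma^2$. The remainder $W$ is a U-statistic with a degenerate kernel $\psi_2$ bounded by 4.

The statistic $W$ is the average, over splits of the class sample into parts $A,B$ with $|A|=[n_k/2]$, of
$$
W_{A,B}=\frac1{|A|}\sum_{i\in A}g(Z_i),\qquad g(z)=\frac1{|B|}\sum_{i\in B}\psi_2(z,Z_i),
$$
where the $Z_i$ are the observations, with common law $P$. Let $|\lambda|\le|A|/8$. Apply Jensen's inequality to the average over splits, then (4) conditionally on the observations in $B$, and then Jensen's inequality again. This yields
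$$
\mathbb Ee^{\lambda W}\le\int\mathbb Ee^{\lambda^2g(z)^2/|A|}\,dP(z)\le\Big(1-\frac{32\lambda^2}{|A||B|}\Big)^{-1/2}.
$$
The last step holds because $g(z)$ is sub-Gaussian with variance proxy $16/|B|$.

Now use Hölder's inequality with exponents $1+\beta$ and $1+1/\beta$, letting $\beta\to0$ slowly. For any $\varepsilon_n\to0$, uniformly in $|\lambda|\le\varepsilon_nn_k$,
$$
\log\mathbb Ee^{\lambda(H+W)}\le\frac{\lambda^2\{\sigma^2+o(1)\}}{2n_k}. \tag{5}
$$

Put $z_k=\sqrt{n_k}(\hat\tau^\alpha_k-\tau^\alpha_k)$. For a unit vector $b$ and $y$ of order $\sqrt L$, independence of the classes, (5) and (A1) give the Chernoff bound
$$
\mathbb P(\langle b,z\rangle\ge y)\le\exp\{-y^2/(2\sigma^2)+o(L)\}.
$$
For fixed $\eta\in(0,1)$, the unit sphere has an $\eta$-net of at most $(3/\eta)^K=e^{o(L)}$ points, and $\max_b\langle b,z\rangle\ge(1-\eta)\|z\|_2$ over this net. Also, $n\|\hat\tau^\alpha-\tau^\alpha\|_\pi^2\le\|z\|_2^2$. A union bound with $y=(1-\eta)u\sqrt{8L/9}$, followed by $\eta\downarrow0$, proves (a).

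(b) Let $v$ be a subgradient of $N$ at a point attaining $R(N)$. Then $\langle v,\cdot\rangle\le N$, with equality at that point. Hence $\sum_kv_k=0$, and (3) shows that $b_k=v_k/\{R(N)\sqrt{\pi_k}\}$ defines a unit vector. Thus
$$
\sqrt n\,N(\hat\tau^\alpha)/R(N)\ge T:=\sum_kb_k\sqrt{n_k}\,\hat\tau^\alpha_k .
$$
Under independence, counting the inversions of a uniform permutation gives
$$
\hat\tau_k^\alpha=\frac4{n_k(n_k-1)}\sum_{i=1}^{n_k}\Big(\frac{i-1}2-I_i\Big),
$$
where the $I_i$ are independent and uniform on $\{0,\dots,i-1\}$. So $T$ is a sum of independent centered terms bounded by $\kappa=2/\sqrt{\min_kn_k}$, and its variance is
$$
V=\sum_kb_k^2\,\frac{2(2n_k+5)}{9(n_k-1)}=\frac49+o(1).
$$

We use Kolmogorov's lower bound for such sums (Ledoux and Talagrand, 1991, Lemma 8.1). For each $\gamma>0$, there are constants $C_\gamma,c_\gamma>0$ such that
$$
\mathbb P(T>y)\ge\exp\{-(1+\gamma)y^2/(2V)\}
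$$
whenever $y\ge C_\gamma\sqrt V$ and $y\kappa\le c_\gamma V$. By (A1), this eventually applies to $y=u\sqrt{8L/9}$. Letting $\gamma\downarrow0$ proves (b). □

Next, we construct the distributions used in all the lower bounds. Call $x\in\mathbb R^K$ *admissible* if $\|x\|_\pi=\delta$ and $\max_k|x_k|\le2\delta/\sqrt{\min_k\pi_k}$. Every $x$ with $\bar x=0$ and $\|x\|_\pi=\delta$ is admissible, and so is $x^{(k)}=\delta\mathbf 1_k/\nu_k$.

For $\alpha=(j,l)$ and admissible $x$, let $\mathbb P_{\alpha,x}$ give class $k$ the density
$$
1+\theta_k\phi(z_j)\phi(z_l),\qquad z\in[0,1]^p,\quad \phi(z)=1-2z,\quad\theta_k=9x_k/2 .
$$
By (A3), $\max_k|\theta_k|\to0$, so this is a density for large $n$. The pair $\alpha$ has a Farlie–Gumbel–Morgenstern copula, whose Kendall correlation is $2\theta_k/9=x_k$ (Nelsen, 2006). The two variables of any other pair are independent. Hence $S=\{\alpha\}$ and $\mathbb P_{\alpha,x}\in\mathcal P$. Let $\mathbb P_0$ be the distribution with all $\theta_k=0$.

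**Lemma 3.** *Assume (A1)–(A3), fix $u,\beta\in(0,1)$, and let $\log J=o(L)$. For $i\le J$, let $\hat S_i$ keep the $D$ pairs $\alpha'$ with the largest $N_{i,\alpha'}(\hat\tau^{\alpha'})$, where the scores are functions of $\mathcal M$. Let $\mathcal E_{\alpha,x}$ be the event that, for every $i$,*
$$
N_{i,\alpha}(x)\le uR(N_{i,\alpha})t\quad\text{and}\quad\#\{\alpha':R(N_{i,\alpha'})\ge R(N_{i,\alpha})\}\ge\beta M. \tag{6}
$$
*Then $\mathbb P_{\alpha,x}\big(\mathcal E_{\alpha,x},\ \alpha\in\bigcup_i\hat S_i\big)\to0$, uniformly in $\alpha$ and admissible $x$.*

### Proof of Lemma 3

Fix $u'\in(u,1)$. By Lemma 2(a) with $\sigma^2=4$, we have $\|\hat\tau^\alpha-x\|_\pi<(u'-u)t$ with probability tending to one. On $\mathcal E_{\alpha,x}$, this implies $N_{i,\alpha}(\hat\tau^\alpha)<u'R(N_{i,\alpha})t$ for every $i$.

The in-class rank vectors of the predictors outside $\alpha$ are independent uniform permutations, and they are independent of $\mathcal M$. Given $\mathcal M$, the vectors $\hat\tau^{\alpha'}$ with $\alpha'$ disjoint from $\alpha$ therefore have their law under independence and are pairwise independent. For two pairs sharing a predictor, this follows by conditioning on the ranks of that predictor, as in Leung and Drton (2018).

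Let $T_i$ count the pairs $\alpha'$ that are disjoint from $\alpha$, belong to the set in (6), and satisfy $N_{i,\alpha'}(\hat\tau^{\alpha'})\ge u'R(N_{i,\alpha'})t$. On $\mathcal E_{\alpha,x}$, Lemma 2(b) shows that its conditional mean satisfies
$$
\mu_i\ge(\beta M-2p)e^{-u'^2L-o(L)}=De^{(1-u'^2)L-o(L)} .
$$
Its conditional variance is at most $\mu_i$. Chebyshev's inequality gives $\mathbb P_{\alpha,x}(T_i<D\mid\mathcal M)\le4/\mu_i$ for large $n$, and $\sum_i4/\mu_i\to0$. Outside these exceptional events, at least $D$ pairs strictly outrank $\alpha$ in every ranking. □

### Proof of Theorem 1

(i) Suppose that eventually $n\ge(1+2\eta)^2\Lambda(N)n_0$ for some $\eta>0$. Then $r(N)\delta\ge(1+2\eta)R(N)t$. By Lemma 2(a) with $\sigma^2=4$, and because $\log s=o(L)$, all active scores exceed $(1+\eta)R(N)t$ with probability tending to one.

For an inactive pair, $N(\hat\tau^\alpha)\le R(N)\|\hat\tau^\alpha-\tau^\alpha\|_\pi$. By Lemma 2(a) with $\sigma^2=4/9$, the expected number of inactive scores above the same level is eventually at most
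$$
Me^{-(1+\eta)^2L+o(L)}\le De^{-\eta L}.
$$
Omitting an active pair requires at least $D-s+1\ge D/s$ such scores. By Markov's inequality, this has probability at most $se^{-\eta L}\to0$.

Conversely, suppose that eventually $n/\{\Lambda(N)n_0\}\le u^2<1$. Choose $x$ with $\bar x=0$, $\|x\|_\pi=\delta$ and $N(x)=r(N)\delta\le uR(N)t$. Condition (6) then holds surely with $J=1$, and Lemma 3 applies.

(ii) Take any $x$ with $\bar x=0$ and $\|x\|_\pi=\delta$, and fix $u$ with $\limsup n/n_0<u<1$. Since $\int\phi=0$ and $\int\phi^2=1/3$, a Taylor expansion shows that, under $\mathbb P_{\alpha,x}$, the variable $\log(d\mathbb P_{\alpha,x}/d\mathbb P_0)$ has mean
$$
\{1+o(1)\}\sum_kn_k\theta_k^2/18=\{1+o(1)\}Ln/n_0
$$
and variance $O(\sum_kn_k\theta_k^2)=O(L)$. It therefore exceeds $uL$ with probability $o(1)$, so
$$
\mathbb P_{\alpha,x}(\alpha\in\hat S)\le e^{uL}\,\mathbb P_0(\alpha\in\hat S)+o(1).
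$$
The average over $\alpha$ is at most $e^{uL}D/M+o(1)\to0$. □

### Proof of Theorem 2

(i) Let $\|\cdot\|$ be any Euclidean seminorm whose kernel consists of the constant vectors. If $N_a$ has a larger kernel, the loss is infinite. Otherwise, rescale so that $\|x\|\le N_a(x)\le R\|x\|$, where $R^2$ is the loss. Put $y_k=\mathbf 1_k/d_k$, so that $\|y_k\|\le1$.

Let $(c_1,\dots,c_K)$ be a uniformly random arrangement of $K-1,K-3,\dots,1-K$. For $k\ne m$,
$$
\mathbb Ec_k^2=\frac{K^2-1}3,\qquad\mathbb Ec_kc_m=-\frac{K+1}3,\qquad\mathbb E\{c_k\operatorname{sgn}(c_k-c_m)\}=\frac12\mathbb E|c_k-c_m|=\frac{K+1}3 .
$$
The vector $x=\sum_kc_ky_k$ therefore satisfies
$$
\mathbb E\|x\|^2=\frac{K+1}3\Big(K\sum_k\|y_k\|^2-\Big\|\sum_ky_k\Big\|^2\Big)\le\frac{K^2(K+1)}3 . \tag{7}
$$
Using $|x_k-x_m|\ge(x_k-x_m)\operatorname{sgn}(c_k-c_m)$, we also obtain
$$
\mathbb EN_a(x)\ge\frac{K+1}3\sum_{k<m}a_{km}\Big(\frac1{d_k}+\frac1{d_m}\Big)=\frac{K(K+1)}3 .
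$$
Since $\mathbb EN_a(x)\le R(\mathbb E\|x\|^2)^{1/2}$, it follows that $R^2\ge(K+1)/3$.

Suppose that equality holds and $K\ge3$. Equality in (7) forces $\|y_k\|=1$ and makes $\sum_ky_k$ constant, so all $d_k$ are equal. Equality in the last step then makes $N_a(c)$ the same for every arrangement $c$.

Place class $k$ immediately above class $m$, with a set $U$ of classes above both and a set $V$ below both. Exchanging $k$ and $m$ does not change $N_a(c)$, so
$$
\sum_{i\in U}(a_{ki}-a_{mi})=\sum_{i\in V}(a_{ki}-a_{mi}).
$$
This holds for every partition $U,V$ of the other classes. Moving one class $i$ from $U$ to $V$ gives $a_{ki}=a_{mi}$, so all weights are equal. When $\|\cdot\|=\|\cdot\|_\pi$, the numbers $\nu_k=d_k$ are also equal. Because $\pi_k+\pi_m<1$, this gives $\pi_k=\pi_m$.

Conversely, for $\pi_k=1/K$ and $a_{km}=1$, formula (1) gives $R(a)^2=K^2(K^2-1)/3$ and $r(a)^2=K^2(K-1)$. Their ratio is $(K+1)/3$.

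(ii) Since $\sum_{k<m}(\pi_k+\pi_m)=K-1$, the Cauchy–Schwarz inequality gives $N_{a^\circ}(x)\le\sqrt{K-1}\,\|x\|_\pi$. By (3),
$$
\sqrt{\frac{\pi_k\pi_m}{\pi_k+\pi_m}}\,|x_k-x_m|\le\|x\|_\pi .
$$
Multiplying by $a^\circ_{km}|x_k-x_m|$ and summing yields $\|x\|_\pi^2\le N_{a^\circ}(x)\|x\|_\pi$. Thus
$$
\|x\|_\pi\le N_{a^\circ}(x)\le\sqrt{K-1}\,\|x\|_\pi . \tag{8}
$$

For sharpness, fix $K$, take $\pi_k\propto\varepsilon^k$, and let $\varepsilon\to0$. It suffices to consider weightings with $r(a)=1$ and $R(a)^2\le K-1$. These satisfy $\nu_k\le d_k\le\sqrt{K\pi_k}$. For the identity permutation and $k\ge2$,
$$
v_k\ge d_k-2\sum_{m>k}d_m\ge\sqrt{\pi_k}\,\{1-O(\sqrt\varepsilon)\},
$$
uniformly in $a$. By (1), $R(a)^2\ge K-1-O(\sqrt\varepsilon)$.

(iii) Fix $\eta>0$. Divide the classes into $B=o(K)$ groups such that the proportions within a group differ by a factor of at most $e^\eta$. For a group $G$, let $\Pi_G$ be its total proportion and $\bar x_G$ its $\pi$-weighted mean. Then $\|x\|_\pi^2=W_0^2+\sum_GW_G^2$, where
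$$
W_0^2=\sum_G\Pi_G(\bar x_G-\bar x)^2,\qquad W_G^2=\min_y\sum_{k\in G}\pi_k(x_k-y)^2 .
$$
By the balanced case of (i), some multiple $N_G$ of $\sum_{k<m;\ k,m\in G}|x_k-x_m|$ satisfies
$$
W_G\le N_G\le\sqrt{e^\eta(|G|+1)/3}\;W_G .
$$
Summing over unordered pairs of groups, define
$$
N_0(x)=\sum_{\{G,H\}}\sqrt{\Pi_G\Pi_H(\Pi_G+\Pi_H)}\sum_{k\in G,\,m\in H}\frac{\pi_k\pi_m}{\Pi_G\Pi_H}|x_k-x_m| .
$$
Jensen's inequality and (8) give $N_0\ge W_0$. The Cauchy–Schwarz inequality gives $N_0\le\sqrt{B-1}\,\|x\|_\pi$. The sum $N_0+\sum_GN_G$ has the form $N_a$, and
$$
\|x\|_\pi\le N_a(x)\le\Big\{\sqrt{B-1}+\sqrt{e^\eta(K+B)/3}\Big\}\|x\|_\pi .
$$
Hence $\limsup\Lambda^*(\pi)/K\le e^\eta/3$. Let $\eta\downarrow0$ and use (i).

(iv) The vector $\mathbf 1_1+\mathbf 1_2+\mathbf 1_3$ is constant, so the triangle inequality shows that $a^*\ge0$. This weighting has $d_k=\nu_k$, and hence $r(a^*)=1$ by (1).

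If $x_k\ge x_i\ge x_m$, then $x$ equals $y\mathbf 1_k-y'\mathbf 1_m$ plus a constant, with $y,y'\ge0$, and $N_a(x)=yd_k+y'd_m$. Any weighting with $r(a)=1$ has $d_k\ge\nu_k$ for all $k$. It therefore satisfies $N_a\ge N_{a^*}$, which proves optimality.

Finally, put $\gamma=\pi_k\pi_m/(\nu_k\nu_m)\le1$. Then
$$
\|x\|_\pi^2=(y\nu_k)^2+(y'\nu_m)^2+2\gamma\,y\nu_k\,y'\nu_m\ge\frac{1+\gamma}2N_{a^*}(x)^2,
$$
with equality when $y\nu_k=y'\nu_m$. Minimizing $\gamma$ over $k,m$ gives the formula. □

### Proof of Theorem 3

For geometric weights, put $Z=\sum_k\sqrt{\pi_k}$ and
$$
b_A=\sum_{k\in A}\sqrt{\pi_k}\Big/\Big(\sum_{k\in A}\pi_k\Big)^{1/2}\ge1 .
$$
By (1), $r(a)=b_Ab_{A^c}\ge1$ for some $A$. The Cauchy–Schwarz inequality gives $Z^2\le b_A^2+b_{A^c}^2\le r(a)^2+1$. Since $|v_k|\le d_k$,
$$
R(a)^2\le\sum_k(Z-\sqrt{\pi_k})^2=(K-2)Z^2+1\le(2K-3)\,r(a)^2 .
$$
Now let $\pi_1=\pi_2\to1/2$. The set $A=\{1\}$ shows that $r(a)\to1$. For the identity permutation, $v_k^2/\pi_k$ tends to $1/2$ for $k\le2$ and to $2$ for $k\ge3$. Hence $\Lambda(a)\to2K-3$.

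For the other two means, let $\pi_K=\varepsilon\to0$ with the remaining proportions equal. Each ratio $d_k/\nu_k$ lies in $[r(a),R(a)]$, and $d_1/\nu_1$ has a finite positive limit because $K\ge3$. The ratio $d_K/\nu_K$ has order $\varepsilon^{-1/2}$ for the arithmetic mean and order $\varepsilon^{1/2}$ for the harmonic mean. In both cases, $\Lambda(a)\ge c_K/\varepsilon$. □

### Proof of Theorem 4

First, we show that $\mathcal M$ carries almost no information about the signal. The calculation resembles those for shuffled databases (Elimelech and Huleihel, 2023).

Under $\mathbb P_{\alpha,x^{(k)}}$, only class $k$ is perturbed. Let $U$ and $V$ be its two data columns for $\alpha$, and let $Q_i(U)$ be the $i$-th elementary symmetric polynomial in $\phi(U_1),\dots,\phi(U_{n_k})$. Averaging the likelihood ratio over all matchings of the two columns shows that the density of $\mathcal M$, relative to its law under $\mathbb P_0$, is
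$$
\sum_{i=0}^{n_k}\theta_k^i\binom{n_k}i^{-1}Q_i(U)Q_i(V).
$$
Under $\mathbb P_0$, the terms are orthogonal and $\mathbb E_0Q_i(U)^2=\binom{n_k}i3^{-i}$. The second moment of the density is thus at most $(1-\theta_k^2/9)^{-1}\to1$. Consequently, the total variation distance between the two laws of $\mathcal M$ tends to zero, uniformly in $\alpha$ and $k$.

Fix $u\in(\sqrt c,1)$ and $\beta\in(0,1)$. The event in Lemma 3 depends only on $\mathcal M$, so that lemma, with $J=1$, gives
$$
\Phi(\hat S)\le1-\mathbb P_0(\mathcal E_{\alpha,x^{(k)}})+o(1) \tag{9}
$$
uniformly in $\alpha$ and $k$.

We average (9) over a uniform pair $\alpha$ and an independent class $k$ drawn with probability $q_k=(1-\pi_k)/(K-1)$. By (2), every weighting satisfies
$$
\sum_kq_kN_a(x^{(k)})^2=\frac{\delta^2}{K-1}\sum_k\frac{d_k^2}{\pi_k}\le\frac{3\delta^2R(a)^2}{K+1}\le c\,t^2R(a)^2 .
$$
For each $\mathcal M$ and $\alpha$, Markov's inequality shows that the first requirement in (6) fails with $q$-probability at most $c/u^2$.

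For each $\mathcal M$, the second requirement fails for fewer than $\beta M$ pairs. Indeed, all failing pairs belong to the set in (6) for the failing pair with the smallest $R$. Therefore $\limsup\Phi(\hat S)\le c/u^2+\beta$. Let $u\uparrow1$ and $\beta\downarrow0$. □

### Proof of Theorem 5

(i) We first prove the lower bound. Rescale $N=\max_iN_{a^{(i)}}$ so that $R(N)=1$. For each of the weightings, (2) shows that $b_k=d_k/\sqrt{\pi_k}$ satisfies $\sum_kb_k^2\le3$.

Put $q=\sqrt{h/K}$ and $\ell=1+\log(1/q)$. We use a variant of the inequality of Kearns and Saul (1998):
$$
\log\{1+q(e^y-1)\}\le2qy+2y^2/\ell\qquad(y\ge0).
$$
To check it, bound the left side by $2qy$ for $y\le1$, by $qe^{\ell/2}\le2/\ell$ for $1\le y\le\ell/2$, and by $y$ for $y\ge\ell/2$.

Let $T$ contain each class independently with probability $q$. Since $\sum_kb_k\le\sqrt{3K}$, the Chernoff bound with parameter $\ell\sqrt h$ gives
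$$
\mathbb P\Big(\sum_{k\in T}b_k>15\sqrt h\Big)\le e^{(2\sqrt3+6-15)h\ell}\le e^{-5h\ell}.
$$
Because $\log J\le3h\ell$, the probability that this occurs for some weighting is at most $e^{-2}$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. Hence some $T$ has $|T|\ge\sqrt{Kh}-1$ and $\sum_{k\in T}b_k\le15\sqrt h$ for all $J$ weightings.

Set $x_k=\pm\pi_k^{-1/2}$ on $T$ and $x_k=0$ elsewhere. Choosing each sign against the running sum of $\pi_kx_k$ ensures $|\bar x|\le1$. Then $\|x\|_\pi^2\ge\sqrt{Kh}-2$. On the other hand, $N_a(x)\le\sum_kd_k|x_k|$ gives $N(x)\le15\sqrt h$. Therefore
$$
\sqrt{K/h}\le225\Lambda(N)+2\le227\Lambda(N).
$$

For the upper bound, put $z_k=\sqrt{\pi_k}(x_k-\bar x)$. To a unit vector $b\in\mathbb R^K$, associate the weighting
$$
a_{km}=|b_k|\sqrt{\pi_k}\,\pi_m+|b_m|\sqrt{\pi_m}\,\pi_k .
$$
The Jensen and Cauchy–Schwarz inequalities give
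$$
\sum_k|b_kz_k|\le N_a(x)\le\sqrt2\,\|x\|_\pi .
$$
Use $b=K^{-1/2}(1,\dots,1)$ together with a $1/2$-net of the unit sphere on each set of $h$ coordinates. This requires at most $1+\binom Kh5^h\le J$ vectors. Let $N$ be the maximum of the resulting scores.

Let $\zeta$ be the Euclidean norm of the $h$ largest $|z_k|$. Then $\zeta\le2N(x)$ and $\|z\|_1\le\sqrt K\,N(x)$. All remaining $|z_k|$ are at most $\zeta/\sqrt h$, so
$$
\|x\|_\pi^2\le\zeta^2+\|z\|_1\zeta/\sqrt h\le6\sqrt{K/h}\,N(x)^2 .
$$
Since $R(N)^2\le2$, we obtain $\Lambda(N)\le12\sqrt{K/h}$.

(ii) Apply the lower bound in (i) to $N=\max_iN_{a^{(i)}}/R(a^{(i)})$, which has $R(N)=1$. For some fixed $u<1$ and all large $n$, there is an $x$ with $\bar x=0$, $\|x\|_\pi=\delta$ and $N(x)\le ut$. Thus (6) holds for every weighting. Finally, $J\le15^K=e^{o(L)}$, so Lemma 3 completes the proof. □
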